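# Minimax rates of strong approximation for transform MCMC schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

The transform MCMC scheme of Bénézet, Gobet and Targino samples a vector with prescribed marginals and an intractable copula by applying quantile functions to the mollified running ranks of a Markov chain. For a geometrically ergodic chain and an integrand with boundary singularities of order $\gamma$, they obtained a strong $L_p$ error of order at best $\frac12(\frac1p-\gamma)$, under a condition linking the tails to a Lyapunov function. We show that a lighter mollification gives the order $\min(\frac12,\frac1p-\gamma)$, up to logarithmic factors that we determine. This holds for continuous marginals, $0<\gamma<1$ and $1\le p<1/\gamma$. The error is measured against an exact sample coupled with the chain, and no tail condition on a Lyapunov function is needed. Under their hypotheses, the same order holds against their reference variable.

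We give the rate for chains with a spectral gap, for geometrically ergodic chains, and for polynomially ergodic chains with exponent larger than one. In each class it is minimax among algorithms that observe only the simulated values. In the two geometric classes, Monte Carlo averages converge with order $\min(\frac12,1-\gamma)$, up to logarithms, in every $L_p$. This rate is also minimax, except possibly for a factor $\sqrt{\log n}$ when $\gamma=\frac12$.

MSC 2020: 62H05, 60J22, 65C05, 62C20

KEYWORDS: copula model, Markov chain Monte Carlo, sequential ranks, minimax rate

## 1 Introduction

### 1.1 Statement of the problem

We wish to compute $\mathbb E(g(\mathcal X))$, where $\mathcal X\in\mathbb R^d$ has known marginal c.d.f.'s $F^{(i)}$ and the same copula as a vector $\mathcal Y=\Phi(\mathcal Z)$. The law of $\mathcal Z$ is accessible through a Markov chain $(\mathcal Z_k)$, but the marginal c.d.f.'s $G^{(i)}$ of $\mathcal Y$ are unknown. Factor copulas [OP17] are a typical case.

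If the $G^{(i)}$ were known, one would apply the quantile functions $(F^{(i)})^{-1}$ to $W_k=(G^{(i)}(\Phi^{(i)}(\mathcal Z_k)))_{i\le d}$. Bénézet, Gobet and Targino [BGT23] replace $W_k$ by a vector $V_k$ of empirical ranks, kept at distance $\frac1{2\sqrt k}$ from $0$ and $1$. Let $\varphi$ be the composition of $g$ with the quantile functions, and suppose that it has singularities of order $\gamma$ at the boundary of the cube. For a geometrically ergodic chain, their main result (Theorem 2.7 there) is

$$|\varphi(V_n)-\varphi(W_n)|_p\le C_{p,\iota}\,n^{-\frac1{2p}+\frac{\gamma}{2|q_{\max}|}+\iota},\qquad 1\le p<\frac{|q_{\max}|}{\gamma},\quad \iota>0. \tag{1.1}$$

The number $q_{\max}\in[-1,0)$ compares the tails of $\mathcal Y$ with a Lyapunov function of the chain. They deduce the same bound for Monte Carlo averages when $p\vee2<|q_{\max}|/\gamma$.

We determine the best possible rate in this problem, for continuous $G^{(i)}$ and $0<\gamma<1$.

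- With a lighter mollification and under the hypotheses of (1.1), the order becomes $\min(\frac12,\frac1p-\gamma)$ (Corollary 2.3). For $p\ge2$ this is at least twice the order in (1.1). The original mollification cannot achieve it (Proposition 2.6).
- When the error is measured against a coupled exact sample, the condition involving $q_{\max}$ is unnecessary, all $p<1/\gamma$ are allowed, and polynomial ergodicity with exponent $a>1$ suffices (Theorem 2.2).
- Under geometric ergodicity, the order for Monte Carlo averages is $\min(\frac12,1-\gamma)$ for every $p<\infty$ (Theorem 2.5).
- The strong rates are minimax, including their logarithmic factors. So are the rates for averages, apart from one critical value of $\gamma$ (Theorem 2.7).

The closest work besides [BGT23] concerns ranks computed once, at the end of a stationary run. Imposing marginals in that way goes back to [IC82]; see also [PS10, Mai15]. Central limit theorems for such statistics with unbounded scores are given in [RSZ72, BBV17], and recent results on weighted empirical processes under mixing in [DKMW26].

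The error of that construction is essentially a one-dimensional Wasserstein distance. For independent data, the competition between $n^{-1/2}$ and a tail-driven rate is well known [FG15, BL19]. For stationary dependent data, Dedecker and Merlevède [DM17, Proposition 3.2 and Remark 3.4] bound the expected Wasserstein distance of order one by expressions of the same form as our rate for $p=1$. The scales $(\log n)/n$ and $n^{-a/(a+1)}$ appear in their work, and we borrow their device of integrating moment bounds over levels.

These results do not cover the online scheme. There, the error at time $n$ involves the rank of the last point, which depends on its predecessors, and each term of an average uses a different empirical c.d.f. We handle the first difficulty by averaging over sliding windows, and the second by counting level crossings. Neither step requires a uniform bound on the empirical process. Our lower bounds use the methods of Assouad and Le Cam [Tsy09], applied to renewal chains of a kind long used as extremal examples for mixing conditions [Dav73, DMR94].

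### 1.2 Examples

**Example 1.1** (Pareto marginals). For Lipschitz $g$ and Pareto marginals with index $10$, one has $\gamma=0.1$. With the preconditioned Crank–Nicolson sampler, this is the test case of [BGT23, Section 3.1]. The proved orders compare as follows.

| Error | [BGT23], as $q_{\max}\to-1$ | Here, with mollification $1/k$ |
|---|---|---|
| Strong, in $L_2$ | $0.2$ | $0.4$ |
| Weak | $0.45$ | $0.5$ |
| Averages, in $L_2$ | $0.2$ | $0.5$ |

**Example 1.2** (Infinite variance). For Lipschitz $g$ and Student marginals with $\nu\in(1,2)$ degrees of freedom, one has $\gamma=1/\nu>\frac12$. The result of [BGT23] on averages does not apply. For a sampler with a spectral gap, Theorem 2.5 gives the rate $n^{-(1-1/\nu)}$ in every $L_p$.

### 1.3 Organization of the paper

Section 2 describes the algorithm and states the results, Section 3 proves them, and Section 4 concludes. Appendix A contains the facts on Markov chains that we use.

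We write $|\cdot|_p$ for the $L_p$ norm and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Constants $c,C>0$ may change from line to line and never depend on $n$. The notation $x\asymp y$ means $cy\le x\le Cy$.

## 2 Main results

### 2.1 Setting

Let $\mathcal Z$ have law $\pi$ on a Borel set $\mathcal A\subset\mathbb R^D$, let $\Phi:\mathcal A\to\mathbb R^d$ be measurable, and let $\mathcal Y=\Phi(\mathcal Z)$ have marginal c.d.f.'s $G^{(i)}$. Put

$$U=(G^{(i)}(\mathcal Y^{(i)}))_{i\le d},\qquad \mathcal X=((F^{(i)})^{-1}(U^{(i)}))_{i\le d},\qquad \varphi=g\circ\big((F^{(1)})^{-1},\dots,(F^{(d)})^{-1}\big).$$

Thus $g(\mathcal X)=\varphi(U)$. On the boundary of $[0,1]^d$, $\varphi$ is given arbitrary measurable values.

The chain $(\mathcal Z_k)_{k\ge0}$ has kernel $\mathcal P$, invariant law $\pi$ and initial law $\mu$, which may be a Dirac mass. We measure its convergence by

$$b(m)=\|\mu\mathcal P^m-\pi\|\ \vee\int\|\mathcal P^m(z,\cdot)-\pi\|\,\pi(dz).$$

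### 2.2 The algorithm

For $\varepsilon\in(0,1]$, let $T_\varepsilon(s)=\frac\varepsilon2+(1-\varepsilon)s$, acting coordinatewise on vectors.

**Algorithm 1: transform MCMC with mollification $(\varepsilon_k)$.** For $k=1,\dots,n$:

1. Draw $\mathcal Z_k$ from $\mathcal P(\mathcal Z_{k-1},\cdot)$ and set $\mathcal Y_k=\Phi(\mathcal Z_k)$.
2. Compute the ranks $\widehat W_k^{(i)}=\frac1k\#\{l\in\{1,\dots,k\}:\mathcal Y^{(i)}_l\le\mathcal Y^{(i)}_k\}$.
3. Set $V_k=T_{\varepsilon_k}(\widehat W_k)$ and return $\mathcal X_k=((F^{(i)})^{-1}(V_k^{(i)}))_{i\le d}$.

Algorithm 2 of [BGT23] is the case $\varepsilon_k=k^{-1/2}$. As above, $W_k=(G^{(i)}(\mathcal Y_k^{(i)}))_{i\le d}$.

### 2.3 Assumptions

**(B-i)** The chain belongs to one of the following classes, with constants $K<\infty$, $\rho\in(0,1)$, $a>1$.

- **(G)** $b(m)\le K\rho^m$ for all $m$.
- **(S)** Condition (G) holds, and $\|\mathcal P^mf\|_{L_2(\pi)}\le K\rho^m\|f\|_{L_2(\pi)}$ for all $m$ and all $f\in L_2(\pi)$ with $\pi(f)=0$.
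- **(P)** $b(m)\le K(m+1)^{-a}$ for all $m$.

Each class comes with a function $\tau$ on $(0,1]$, which bounds the effective length of a cluster of visits to a set of probability $w$. We define $\delta_n\in(0,1]$ as the unique solution of $n\delta_n=\tau(\delta_n)$, and attach to the class two further parameters $\theta$ and $p_*$.

| Class | $\tau(w)$ | $\delta_n$ | $\theta$ | $p_*$ |
|---|---|---|---|---|
| (S) | $1$ | $1/n$ | $0$ | $\infty$ |
| (G) | $\log(e/w)$ | $\asymp\log(en)/n$ | $0$ | $\infty$ |
| (P) | $w^{-1/a}$ | $n^{-a/(a+1)}$ | $1/a$ | $(a+1)^2/(2a)>2$ |

**(B-ii)** The c.d.f.'s $G^{(i)}$ are continuous.

**(B-iii)** There are $\gamma\in(0,1)$ and $L<\infty$ such that, for all $u,v\in(0,1)^d$,

$$|\varphi(u)-\varphi(v)|\le L\sum_{i=1}^d|u_i-v_i|\Big((u_i\wedge v_i)^{-\gamma-1}+(1-u_i\vee v_i)^{-\gamma-1}\Big).$$

**(B-iv)** The sequence $\varepsilon_k\in(0,1]$ is non-increasing, $k\varepsilon_k$ is non-decreasing, and $\inf_k\varepsilon_k/\delta_k>0$.

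We call the mollification *tuned* if moreover $\varepsilon_k\asymp\delta_k$. The choices $1/k$, $(1+\log k)/k$ and $k^{-a/(a+1)}$ are tuned for (S), (G) and (P) respectively. The choice $k^{-1/2}$ satisfies (B-iv) in all three classes.

**Remark 2.1** (The hypotheses (A-i)–(A-v) of [BGT23]).

(a) Their (A-i) asks for an irreducible aperiodic kernel with a drift condition $\mathcal P\mathcal L\le\rho_0\mathcal L+b_0$, where $\mathcal L\ge1$, $\rho_0<1$, and $\{\mathcal L\le\nu_0\}$ is 1-small for some $\nu_0>b_0/(1-\rho_0)$. Their (A-ii) asks for a deterministic start. These imply (G), because $\|\mathcal P^m(z,\cdot)-\pi\|\le C\mathcal L(z)\rho^m$ and $\pi(\mathcal L)<\infty$ [MT09, Chapters 14–15]. If the kernel is also reversible, (S) holds [RR97]. This includes the independent and preconditioned Crank–Nicolson samplers considered there.

(b) Their (A-iii) asks that $(G^{(i)}\circ\Phi^{(i)})^q+(1-G^{(i)}\circ\Phi^{(i)})^q\le C_q\mathcal L$ for all $q>q_{\max}$. It has no counterpart here. Their (A-iv) is (B-ii).

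(c) Their (A-v) is (B-iii) with an exponent $\gamma_0\in[0,|q_{\max}|)$ and a slowly varying factor $\ell$ in place of $L$, together with a growth bound. Since $\ell(u)\le C_\iota u^{-\iota}$ for all $\iota>0$, it implies (B-iii) for every $\gamma\in(\gamma_0,1)$. If $\ell$ is bounded and $\gamma_0>0$, one can take $\gamma=\gamma_0$.

### 2.4 Main results

Assumptions (B-i)–(B-iv) are in force unless stated otherwise. For $p\ge1$, set $\gamma_p=\frac1p-\frac{1+\theta}2$ and

$$R_{n,p}=\begin{cases}n^{-1/2}&\text{if }\gamma<\gamma_p,\\ n^{-1/2}(\log en)^{1/p}&\text{if }\gamma=\gamma_p,\text{ in classes (S) and (P)},\\ n^{-1/2}(\log en)^{1/p+1/2}&\text{if }\gamma=\gamma_p,\text{ in class (G)},\\ \delta_n^{1/p-\gamma}&\text{if }\gamma>\gamma_p.\end{cases}$$

One always has $\delta_n^{1/p-\gamma}\le CR_{n,p}$. Hence the terms involving $\varepsilon_n$ below can be dropped when the mollification is tuned.

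**Theorem 2.2** (Strong approximation). *Let $1\le p<1/\gamma$. For each $n\ge1$ there is a random vector $U_n$, on a possibly enlarged probability space, such that $U_n$ has the law of $U$, $\mathbb P[U_n\ne W_n]\le b(n)$, and*

$$|\varphi(V_n)-\varphi(U_n)|_p\le C\big(R_{n,p}+\varepsilon_n^{1/p-\gamma}\big). \tag{2.1}$$

*The same bound holds for $|\varphi(V_n)-\varphi(W_n)|_p$ in each of the following cases:*

*(a) $\mu\mathcal P\le K'\pi$ for some constant $K'$;*

*(b) the class is (S) or (G), and for some $p'>p$ the sequence $(|\varphi(W_n)|_{p'})_{n\ge1}$ is bounded by a polynomial in $n$.*

*The moment condition in (b) holds for $\pi$-almost every deterministic starting point. The constants in (2.1) and in case (a) do not depend on $\Phi$.*

**Corollary 2.3** (Improvement of (1.1)). *Assume (A-i)–(A-v) of [BGT23] with exponent $\gamma_0$, and take $\varepsilon_k=(1+\log k)/k$. For $1\le p<|q_{\max}|/\gamma_0$ and $\iota>0$,*

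$$|\varphi(V_n)-\varphi(W_n)|_p\le C_{p,\iota}\,n^{-\min(\frac12,\frac1p-\gamma_0)+\iota}.$$

*If $\ell$ is bounded and $\gamma_0>0$, the right side can be replaced by $CR_{n,p}$, computed in class (G) with $\gamma=\gamma_0$.*

**Corollary 2.4** (Weak convergence). *For all $n\ge1$,*

$$|\mathbb E(\varphi(V_n))-\mathbb E(\varphi(U))|\le C(R_{n,1}+\varepsilon_n^{1-\gamma}).$$

**Theorem 2.5** (Monte Carlo averages). *For $1\le p<p_*$ and all $n\ge1$,*

$$\Big|\frac1n\sum_{k=1}^n\varphi(V_k)-\mathbb E(\varphi(U))\Big|_p\le C\big(R_{n,1}+\varepsilon_n^{1-\gamma}\big),$$

*with a constant that does not depend on $\Phi$.*

Theorem 2.5 does not require $\varphi(U)\in L_p$. The next statement shows that the original algorithm is limited by its mollification.

**Proposition 2.6** (Exact rates for the original scheme). *Let $d=1$, $\varphi(u)=(1-u)^{-\gamma}$ and $\varepsilon_k=k^{-1/2}$. For all large $n$:*

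*(i) if $1\le p<1/\gamma$, then $|\varphi(V_n)-\varphi(U_n)|_p\asymp n^{-\frac12(\frac1p-\gamma)}$, and the lower bound also holds with $W_n$ in place of $U_n$;*

*(ii) if $1\le p<p_*$, the error in Theorem 2.5 is $\asymp n^{-\frac12(1-\gamma)}$.*

We now compare the tuned scheme with all other algorithms. An *estimator* $\Psi_n$ is any measurable function of $(\mathcal Y_1,\dots,\mathcal Y_n)$ and of independent auxiliary randomness. It may depend on $\varphi$, $\mathcal P$ and $\mu$, but not on $\Phi$. The suprema below run over all maps $\Phi$ satisfying (B-ii).

**Theorem 2.7** (Optimality). *Fix $\gamma\in(0,1)$ and one of the three classes, with any $a>1$ in class (P). There is a chain in that class, with a deterministic start and $\mu\mathcal P\le2\pi$, for which the following hold for all $n\ge1$.*

*(i) For $d=1$, $\varphi(u)=u^{-\gamma}$ and $1\le p<1/\gamma$,*

$$\inf_{\Psi_n}\sup_\Phi|\Psi_n-\varphi(W_n)|_p\ge cR_{n,p}.$$

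*(ii) For $d=2$ and $\varphi(u)=|u_1^{-\gamma}-u_2^{-\gamma}|$,*

$$\inf_{\Psi_n}\sup_\Phi|\Psi_n-\mathbb E(\varphi(U))|_1\ge\begin{cases}cR_{n,1}&\text{if }\gamma\ne\gamma_1,\\ cR_{n,1}/\sqrt{\log(en)}&\text{if }\gamma=\gamma_1.\end{cases}$$

*This remains true if the marginals of $\mathcal Y$ are known to be uniform.*

*In class (G), the chain satisfies (A-i) and (A-ii) of [BGT23].*

Both integrands satisfy (B-iii), so these bounds match Theorems 2.2(a) and 2.5, apart from the case $\gamma=\gamma_1$ of (ii). In particular, the logarithm that separates (G) from (S) cannot be removed under the drift condition alone.

### 2.5 Extension to nonpositive $\gamma$

**Theorem 2.8.** *Assume class (S) or (G), (B-ii), a tuned mollification, and the inequality in (B-iii) with $\gamma\in[-1,0]$. Define $R_{n,p}$ by the same formula. Then $|\varphi(V_n)-\varphi(U_n)|_p\le CR_{n,p}$ for every $p\ge1$. Under the moment condition of Theorem 2.2(b), $U_n$ can be replaced by $W_n$.*

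For negative $\gamma$, the resulting order $\min(\frac12,\frac1p-\gamma)$ is to be compared with the order $\frac1{2(p(\gamma+1)-\gamma)}$ in [BGT23, Theorem 2.10].

## 3 Proofs of the main results

### 3.1 Preliminary estimates

Subtracting a constant, we assume $\varphi(\frac12,\dots,\frac12)=0$. We fix an exponent $r>2$, which is arbitrary in classes (S) and (G) and satisfies $r<a+1$ in class (P). Put

$$\sigma_n(w)=\sqrt{w\tau(w)/n}.$$

The function $\tau\ge1$ is non-increasing, and $w\tau(w)$ is non-decreasing. Hence $\delta_n$ decreases, $n\delta_n$ is non-decreasing and at least $1$, and for $\delta_n\le w\le w'\le1$,

$$\delta_n\le\sigma_n(w)\le w\Big(\frac{\delta_n}w\Big)^{\frac{1+\theta}2}\le\sqrt{w\delta_n},\qquad \sigma_n(w)\le\sigma_n(w')\le\sqrt{\frac{w'}{w}}\,\sigma_n(w). \tag{3.1}$$

In all classes, $b(n)\le C/n\le C\delta_n$.

Let $w_j=2^{-j}$ and $I_j=(w_j/2,w_j]$. Let $J=J(n)$ be the largest integer with $w_J\ge\delta_n$. Then

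$$R_{n,p}^p\asymp\sum_{j=0}^Jw_j^{1-p(\gamma+1)}\sigma_n(w_j)^p. \tag{3.2}$$

Indeed, the $j$-th term equals $n^{-p/2}2^{-jp(\gamma_p-\gamma)}$, multiplied by $(1+j\log2)^{p/2}$ in class (G). The first term is $n^{-p/2}$, the last is $\asymp\delta_n^{1-p\gamma}$, and $J+1\asymp\log(en)$. The sum is comparable to its first term if $\gamma<\gamma_p$ and to its last term if $\gamma>\gamma_p$. The case $\gamma=\gamma_p$ follows by direct summation.

The next lemma is proved in Appendix A.2.

**Lemma 3.1.** *Let $w\in[\delta_n,1]$, let $\pi(A)\le w$, and let $f_1,f_2,\dots$ be measurable with $|f_l|\le\mathbf 1_A$. Whether the chain starts from $\mu$ or from $\pi$,*

$$\Big|\max_{k\le2n}\Big|\sum_{l=1}^k\big(f_l(\mathcal Z_l)-\pi(f_l)\big)\Big|\Big|_r\le Cn\sigma_n(w).$$

Set $\varphi_\varepsilon=\varphi\circ T_\varepsilon$, so that $\varphi(V_k)=\varphi_{\varepsilon_k}(\widehat W_k)$. For $u\in[0,1]^d$ and $x,y\in[0,1]$, write

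$$\underline u=\min_i\big(u_i\wedge(1-u_i)\big),\qquad \mathsf d_\varepsilon(x,y)=\Big|\int_x^y(s\vee\varepsilon)^{-\gamma-1}ds\Big|.$$

**Lemma 3.2.** *For $\varepsilon\in(0,1]$, $u,v\in[0,1]^d$ and $1\le p<1/\gamma$,*

$$|\varphi_\varepsilon(u)-\varphi_\varepsilon(v)|\le C\sum_{i=1}^d\big(\mathsf d_\varepsilon(u_i,v_i)+\mathsf d_\varepsilon(1-u_i,1-v_i)\big), \tag{3.3}$$

$$|\varphi_\varepsilon(u)|\le C(\underline u\vee\varepsilon)^{-\gamma},\qquad |\varphi_\varepsilon(U)-\varphi(U)|_p\le C\varepsilon^{1/p-\gamma}. \tag{3.4}$$

*Proof.* Apply (B-iii) along finer and finer subdivisions of a segment in $(0,1)^d$. In the limit,

$$|\varphi(u)-\varphi(v)|\le L\sum_{i}\Big|\int_{u_i}^{v_i}\big(s^{-\gamma-1}+(1-s)^{-\gamma-1}\big)ds\Big|. \tag{3.5}$$

We have $T_\varepsilon(s)\ge(s\vee\varepsilon)/2$ and $T_\varepsilon(1-s)=1-T_\varepsilon(s)$, so a change of variables gives (3.3). Taking $v=(\frac12,\dots,\frac12)$ in (3.5) gives $|\varphi(u)|\le C\underline u^{-\gamma}$, and hence the first part of (3.4).

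Since $|T_\varepsilon(x)-x|\le\varepsilon/2$ and $T_\varepsilon(x)\ge x/2$,

$$\Big|\int_x^{T_\varepsilon(x)}s^{-\gamma-1}ds\Big|\le Cx^{-\gamma}\mathbf 1_{x\le\varepsilon}+C\varepsilon x^{-\gamma-1}\mathbf 1_{x>\varepsilon}.$$

The $p$-th power of the right side has integral at most $C\varepsilon^{1-p\gamma}$ over $(0,1)$, because $p\gamma<1<p(\gamma+1)$. All the variables $U^{(i)}$ and $1-U^{(i)}$ are uniform, so (3.5) gives the last bound. $\square$

### 3.2 Sequential ranks

In this subsection, $(H_k,\widehat H_k)$ denotes either $(W_k^{(i)},\widehat W_k^{(i)})$ or $(1-W_k^{(i)},1-\widehat W_k^{(i)})$, for a fixed $i$. In both cases $H_k$ is a fixed function of $\mathcal Z_k$, and it is uniform under $\pi$.

Let $N_k(x)=\#\{1\le l\le k:H_l\le x\}$. Monotonicity of $G^{(i)}$ gives, even in the presence of ties,

$$H_k>x\ \Rightarrow\ k\widehat H_k\ge N_k(x),\qquad H_k\le x\ \Rightarrow\ k\widehat H_k\le N_k(x). \tag{3.6}$$

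Fix $n$, and for $x\in\mathbb R$ define

$$\Delta(x)=\frac1n\max_{k\le2n}|N_k(x)-k\bar x|,\qquad \bar x=(x\vee0)\wedge1.$$

This vanishes for $x<0$ and for $x\ge1$. By Lemma 3.1, under either initial law,

$$|\Delta(x)|_r\le C\sigma_n(w)\qquad\text{if }w\in[\delta_n,1]\text{ and }\bar x\le w. \tag{3.7}$$

The following lemma localizes the rank error $e_n=|\widehat H_n-H_n|$. The factor $w$ on its right side is what yields the improved rate.

**Lemma 3.3.** *For $w\in[\delta_n,1]$ and $0<t\le w$,*

$$\mathbb P[H_n\le w]\le Cw,\qquad \mathbb P[H_n\le w,\ e_n>t]\le Cw\Big(\frac{\sigma_n(w)}t\Big)^r.$$

*Proof.* The first bound follows from $\mathbb P[H_n\le w]\le w+b(n)$. The second is trivial for $n=1$, so let $n\ge2$. Put $m=\lfloor n/2\rfloor$ and $m'=n-m$.

Since $r/2<a$ in class (P), in every class we have

$$b(m)+b(m')+b(n)\le Cn^{-r/2}\le Cw(nw)^{-r/2}\le Cw\Big(\frac{\sigma_n(w)}t\Big)^r. \tag{3.8}$$

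We may therefore discard errors of this size. In particular we discard $\{H_n=0\}$, whose probability is at most $b(n)$.

Divide $(0,w]$ into $M=\lceil2w/t\rceil\le3w/t$ intervals $B_j=(x_{j-1},x_j]$ of length $h=w/M\le t/2$. Put $\Delta_j=\Delta(x_{j-1})\vee\Delta(x_j)$. For integers $0\le k<k'$, put

$$D_j(k,k')=\max_{x\in\{x_{j-1},x_j\}}\Big|\frac{N_{k'}(x)-N_k(x)}{k'-k}-x\Big|.$$

On $\{H_n\in B_j\}$, (3.6) gives

$$e_n\le h+D_j(0,n)\le\frac t2+D_j(0,m)\vee D_j(m,n).$$

It thus suffices to bound the probabilities of

$$E_1=\bigcup_j\{H_n\in B_j,\ D_j(0,m)>t/2\},\qquad E_2=\bigcup_j\{H_n\in B_j,\ D_j(m,n)>t/2\}.$$

*The first half of the run.* Condition on $\mathcal Z_1,\dots,\mathcal Z_m$ and replace the conditional law of $\mathcal Z_n$ by $\pi$. This costs at most $\mathbb E\|\mathcal P^{m'}(\mathcal Z_m,\cdot)-\pi\|\le b(m')+b(m)$. Since $D_j(0,m)\le3\Delta_j$, Markov's inequality and (3.7) give

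$$\mathbb P[E_1]\le b(m)+b(m')+\sum_{j=1}^Mh\,\mathbb P[\Delta_j>t/6]\le Cw\Big(\frac{\sigma_n(w)}t\Big)^r.$$

*The second half of the run.* The event $E_2$ depends only on $\mathcal Z_{m+1},\dots,\mathcal Z_n$. At a cost $b(m)$, we may assume that the chain is stationary. Averaging over translates of the time window, we get

$$\mathbb P[H_n\in B_j,\ D_j(m,n)>t/2]=\mathbb E\Big(\frac1{m'}\sum_{k=m'+1}^{2m'}\mathbf 1_{H_k\in B_j}\,\mathbf 1_{D_j(k-m',k)>t/2}\Big).$$

For each $k$ in this sum, $D_j(k-m',k)\le2n\Delta_j/m'\le4\Delta_j$. Moreover, the number of these $k$ with $H_k\in B_j$ is at most $m'h+4n\Delta_j\le m'(h+8\Delta_j)$. The expectation is therefore at most

$$\mathbb E\big((h+8\Delta_j)\mathbf 1_{\Delta_j>t/8}\big)\le12\,\mathbb E\big(\Delta_j\mathbf 1_{\Delta_j>t/8}\big)\le Ct\Big(\frac{\sigma_n(w)}t\Big)^r.$$

Summing over the $M\le3w/t$ values of $j$ finishes the proof. $\square$

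**Proposition 3.4.** *For $1\le p<1/\gamma$, we have $|\mathsf d_{\delta_n}(\widehat H_n,H_n)|_p\le CR_{n,p}$.*

*Proof.* Write $\delta=\delta_n$. Note that $\mathsf d_\delta\le C\delta^{-\gamma}$ everywhere. We split $\mathbb E(\mathsf d_\delta(\widehat H_n,H_n)^p)$ into three parts.

- The event $\{H_n\le w_J/2\}$ has probability at most $C\delta$. It contributes at most $C\delta^{1-p\gamma}$.

- By Lemma 3.3 and (3.1), the events $\{H_n\in I_j,\ e_n>w_j/4\}$, $0\le j\le J$, contribute at most
$$C\delta^{-p\gamma}\sum_{j=0}^Jw_j(\delta/w_j)^{r/2}\le C\delta^{1-p\gamma},$$
because $r>2$.

- On $\{H_n\in I_j,\ e_n\le w_j/4\}$, both $H_n$ and $\widehat H_n$ are at least $w_j/4$. Hence $\mathsf d_\delta(\widehat H_n,H_n)\le Cw_j^{-\gamma-1}e_n$. Integrating the two bounds of Lemma 3.3 in $t$ gives
$$\mathbb E\big(e_n^s\mathbf 1_{H_n\le w_j,\ e_n\le w_j}\big)\le Cw_j\sigma_n(w_j)^s,\qquad 1\le s<r. \tag{3.9}$$
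If $p\le2$, take $s=p$. The total contribution is then at most $CR_{n,p}^p$ by (3.2). If $p>2$, use $e_n^p\le w_j^{p-2}e_n^2$, take $s=2$, and recall that $\sigma_n(w_j)^2\le w_j\delta$. The total is then at most $C\delta\sum_{j\le J}w_j^{-p\gamma}\le C\delta^{1-p\gamma}$.

We conclude with $\delta^{1-p\gamma}\le CR_{n,p}^p$. $\square$

**Proposition 3.5.** *For $1\le p<p_*$,*

$$\Big|\sum_{k=n}^{2n-1}\mathsf d_{\delta_n}(\widehat H_k,H_k)\Big|_p\le CnR_{n,1}.$$

*Proof.* Choose $r$ so that $p<r(1+\theta)/2$, which is possible by the definition of $p_*$. The sum equals $\int_0^1(x\vee\delta_n)^{-\gamma-1}\mathcal C(x)\,dx$, where

$$\mathcal C(x)=\#\{k\in[n,2n):H_k\wedge\widehat H_k\le x<H_k\vee\widehat H_k\}$$

counts the crossings of the level $x$.

Fix $x\in(0,1)$ and $t>0$, and suppose that $\Delta(x-2t)\le t$ and $\Delta(x+2t)\le t$. Let $k\in[n,2n)$. By (3.6), $H_k>x+2t$ implies $\widehat H_k\ge x+t$, and $H_k\le x-2t$ implies $\widehat H_k\le x-t$. In neither case is $k$ counted. Therefore

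$$\mathcal C(x)\le N_{2n}(x+2t)-N_{2n}(x-2t)\le8nt+2nt=10nt.$$

Put $w=x\vee\delta_n$, and let $\sigma_n(w)\le t\le1$. Then $t\ge\delta_n$. Apply (3.7) at the level $(w+2t)\wedge1\le3(w\vee t)$, and then (3.1):

$$\mathbb P[\mathcal C(x)>10nt]\le C\Big(\frac{\sigma_n(w)}t\Big)^r+C\Big(\frac{\sigma_n(t)}t\Big)^r\le C\Big(\frac{\sigma_n(w)}t\Big)^{r(1+\theta)/2}.$$

For the last step we used $\sigma_n(t)/t\le(\delta_n/t)^{(1+\theta)/2}$ and $\delta_n\le\sigma_n(w)$. For $t>1$ the probability is zero. Integration in $t$ gives $|\mathcal C(x)|_p\le Cn\sigma_n(x\vee\delta_n)$.

By Minkowski's inequality, the norm to be estimated is at most

$$Cn\int_0^1(x\vee\delta_n)^{-\gamma-1}\sigma_n(x\vee\delta_n)\,dx\le Cn\sum_{j=0}^Jw_j^{-\gamma}\sigma_n(w_j).$$

This is at most $CnR_{n,1}$ by (3.2). $\square$

### 3.3 Proof of Theorem 2.2 and Corollaries 2.3 and 2.4

Write $\varepsilon=\varepsilon_n$. By (B-iv), $\mathsf d_\varepsilon\le C\mathsf d_{\delta_n}$. Hence (3.3) and Proposition 3.4 give

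$$|\varphi(V_n)-\varphi_\varepsilon(W_n)|_p\le CR_{n,p}. \tag{3.10}$$

The laws of $W_n$ and $U$ are within $b(n)$ in total variation. A maximal coupling therefore provides $U_n$ with the law of $U$ and $\mathbb P[U_n\ne W_n]\le b(n)\le C\varepsilon$. By (3.4),

$$|\varphi_\varepsilon(W_n)-\varphi_\varepsilon(U_n)|_p+|\varphi_\varepsilon(U_n)-\varphi(U_n)|_p\le C\varepsilon^{-\gamma}b(n)^{1/p}+C\varepsilon^{1/p-\gamma}\le C\varepsilon^{1/p-\gamma}.$$

This proves (2.1).

In case (a), $\mu\mathcal P^n\le K'\pi$ for all $n\ge1$. Thus $|\varphi_\varepsilon(W_n)-\varphi(W_n)|_p\le C\varepsilon^{1/p-\gamma}$ by (3.4), and (3.10) gives the claim.

In case (b), we may assume $p<p'<1/\gamma$. Hölder's inequality gives

$$|\varphi(W_n)-\varphi(U_n)|_p\le b(n)^{\frac1p-\frac1{p'}}\big(|\varphi(W_n)|_{p'}+|\varphi(U)|_{p'}\big). \tag{3.11}$$

The right side is exponentially small, hence at most $CR_{n,p}$.

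Finally, for $p<p'<1/\gamma$, invariance of $\pi$ gives

$$\int\sum_{n\ge1}n^{-2}\,\mathbb E\big(|\varphi(W_n)|^{p'}\mid\mathcal Z_0=z\big)\,\pi(dz)=\sum_{n\ge1}n^{-2}\,\mathbb E(|\varphi(U)|^{p'})<\infty.$$

The series inside the integral is finite for $\pi$-almost every $z$, and for such $z$ the moment condition holds. Theorem 2.2 is proved.

For Corollary 2.3, Remark 2.1 gives class (G), and (B-iii) for any $\gamma\in(\gamma_0,1/p)$. By [BGT23, Proposition 2.6], $\sup_n|\varphi(W_n)|_{p'}<\infty$ for $p<p'<|q_{\max}|/\gamma_0$. So case (b) applies. Take $\gamma$ close to $\gamma_0$, or equal to it when $\ell$ is bounded and $\gamma_0>0$.

Corollary 2.4 follows from (2.1) with $p=1$. $\square$

### 3.4 Proof of Theorem 2.5

Write $\frac1n\sum_{k\le n}\varphi(V_k)-\mathbb E(\varphi(U))=S_1+S_2+S_3$, where $S_1$, $S_2$, $S_3$ are the averages over $k\le n$ of

$$\varphi_{\varepsilon_k}(\widehat W_k)-\varphi_{\varepsilon_k}(W_k),\qquad \varphi_{\varepsilon_k}(W_k)-\mathbb E(\varphi_{\varepsilon_k}(U)),\qquad \mathbb E(\varphi_{\varepsilon_k}(U))-\mathbb E(\varphi(U)).$$

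- For $m\le k<2m$ we have $\varepsilon_k\ge c\delta_k\ge c\delta_m/2$. By (3.3) and Proposition 3.5,
$$|S_1|_p\le\frac Cn\sum_{m\in\{1,2,4,\dots\},\ m\le n}mR_{m,1}.$$
The definition of $R_{n,1}$ and the inequality $\delta_m\le(n/m)\delta_n$ give $R_{m,1}\le(n/m)^sR_{n,1}$, with $s=\max(\frac12,1-\gamma)<1$. Summing a geometric series yields $|S_1|_p\le CR_{n,1}$.

- For $k\le n$, (3.4) gives $|\varphi_{\varepsilon_k}(u)|\le C(\underline u\vee\delta_n)^{-\gamma}$. Partition the cube into the sets $\{\underline u\in I_j\}$ for $0\le j<J$, and $\{\underline u\le w_J\}$ for $j=J$. On the $j$-th set, $|\varphi_{\varepsilon_k}|\le Cw_j^{-\gamma}$, and this set has probability at most $(2dw_j)\wedge1$ under the law of $U$. Apply Lemma 3.1 to each piece, with $r>p$. By (3.1) and (3.2),
$$|S_2|_p\le C\sum_{j=0}^Jw_j^{-\gamma}\sigma_n(w_j)\le CR_{n,1}.$$

- By (3.4) and $\varepsilon_k\le(n/k)\varepsilon_n$,
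$$|S_3|\le\frac Cn\sum_{k\le n}\varepsilon_k^{1-\gamma}\le C\varepsilon_n^{1-\gamma}.$$

Adding the three bounds proves the theorem. $\square$

### 3.5 Proof of Proposition 2.6

Here $\delta_n=o(n^{-1/2})$ and $\gamma>0$, so $R_{n,p}=o(\varepsilon_n^{1/p-\gamma})$ for $1\le p<1/\gamma$. The upper bounds follow from Theorems 2.2 and 2.5.

Always $\varphi(V_n)\le(\varepsilon_n/2)^{-\gamma}$. On the event $\{0<1-U_n\le\varepsilon_n/4\}$, which has probability $\varepsilon_n/4$, we therefore have $\varphi(U_n)-\varphi(V_n)\ge c\varepsilon_n^{-\gamma}$. The corresponding event for $W_n$ has probability at least $\varepsilon_n/4-b(n)$, and $b(n)=o(\varepsilon_n)$. This proves (i).

For (ii), as $\varepsilon\to0$,

$$\mathbb E(\varphi_\varepsilon(U))-\mathbb E(\varphi(U))=\frac{(1-\varepsilon/2)^{1-\gamma}-(\varepsilon/2)^{1-\gamma}}{(1-\gamma)(1-\varepsilon)}-\frac1{1-\gamma}\sim-\frac{(\varepsilon/2)^{1-\gamma}}{1-\gamma}.$$

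In the notation of Section 3.4, this gives $S_3\sim-cn^{-(1-\gamma)/2}$, whereas $|S_1+S_2|_p\le CR_{n,1}=o(n^{-(1-\gamma)/2})$. $\square$

### 3.6 Proof of Theorem 2.7

**The chain.** Define a holding time $\Lambda(w)=\Lambda_j$ for $w\in I_j$, $j\ge0$, by

$$\Lambda_j=1\ \text{ in (S)},\qquad \Lambda_j=1+\lfloor j/4\rfloor\ \text{ in (G)},\qquad \Lambda_j=\lceil2^{j/a}\rceil\ \text{ in (P)}.$$

Then $\Lambda_0=1$ and $\Lambda_j\asymp\tau(w_j)$. Let $\nu(dw)=c_0\,dw/\Lambda(w)$ be normalized to a probability on $(0,1]$. Since $\Lambda=1$ on $I_0$, we have $1\le c_0<2$.

The states are the triples $(w,\xi,l)$ with $w\in(0,1]$, $\xi\in[0,1]$ and $l\in\{1,\dots,\Lambda(w)\}$. If $l\ge2$, the next state is $(w,\xi,l-1)$. From the set $\mathcal R=\{l=1\}$, the chain makes a *fresh draw* $(w,\xi)$ with law $\nu\otimes\mathrm{Leb}$ and moves to $(w,\xi,\Lambda(w))$. It starts at a fixed point of $\mathcal R$.

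The law $\pi(dw\,d\xi,\{l\})=dw\,d\xi/\Lambda(w)$ is invariant. Under it, $w$ and $\xi$ are independent and uniform. Also $\mu\mathcal P\le c_0\pi$. Appendix A.3 shows that the chain belongs to the required class, that it satisfies (A-i) in class (G), and that

$$\mathbb P[\mathcal Z_m\in\mathcal R]\ge u_*:=2-c_0>0\qquad\text{for all }m\ge0. \tag{3.12}$$

For $j\le J$, put $\eta_j=\eta\,\sigma_n(w_j)/w_j$, where $\eta\in(0,\frac12]$ is a small constant to be chosen. Then

$$\eta_j\le\eta,\qquad \eta_j^2\,\nu(I_j)\le C\eta^2/n. \tag{3.13}$$

We use the standard inequality $\|Q^{\otimes n}-Q'^{\otimes n}\|^2\le\frac n2\chi^2(Q,Q')$, a consequence of Pinsker's inequality. By conditioning on the auxiliary randomness, it suffices to bound average risks from below for non-randomized estimators.

**Proof of (i).** For $\omega\in\{-1,1\}^{J+1}$, define

$$G_\omega(y)=y+\omega_j\eta_j\,\mathrm{dist}(y,\partial I_j)\qquad\text{for }y\in I_j,\ j\le J,$$

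and $G_\omega(y)=y$ elsewhere on $[0,1]$. This is an increasing bijection that preserves every $I_j$. Take $\Phi_\omega(w,\xi,l)=G_\omega^{-1}(w)$. Then $\mathcal Y$ has c.d.f. $G_\omega$. The fresh values of $(\mathcal Y_k)$ are i.i.d. with density $q_\omega=c_0G_\omega'/\Lambda$, and a fresh value $y$ is repeated $\Lambda(y)$ times. Let $Q_\omega$ be the law of $(\mathcal Y_1,\dots,\mathcal Y_n)$.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. Then $\chi^2(q_\omega,q_{\omega'})\le8\eta_j^2\nu(I_j)$. The observations are a fixed function of the first $n$ fresh values. By (3.13), we can therefore fix $\eta$, independently of $n$, $j$ and $\omega$, so that $\|Q_\omega-Q_{\omega'}\|\le u_*/2$.

Let $I_j^\circ$ be the middle half of $I_j$, of length $w_j/4$. We claim that the common part of the two laws satisfies

$$(Q_\omega\wedge Q_{\omega'})(y_n\in I_j^\circ)\ge cw_j. \tag{3.14}$$

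For $(n-\Lambda_j)\vee0\le s\le n-1$, let $E_s=\{\mathcal Z_s\in\mathcal R,\ \mathcal Y_{s+1}\in I_j^\circ\}$. The renewal times can be read from the observations by a rule that does not depend on $\omega$, so these are events in the observation space. They are disjoint, and on $E_s$ we have $\mathcal Y_{s+1}=\dots=\mathcal Y_n$.

By (3.12), the common part of the two laws of $(\mathcal Y_1,\dots,\mathcal Y_s)$ gives mass at least $u_*/2$ to $\{\mathcal Z_s\in\mathcal R\}$. The next fresh value is independent of the past, and both of its densities are at least $1/(2\Lambda_j)$ on $I_j^\circ$. Hence

$$(Q_\omega\wedge Q_{\omega'})(E_s)\ge\frac{u_*}{2}\cdot\frac{w_j}{8\Lambda_j}.$$

There are $n\wedge\Lambda_j\ge c\Lambda_j$ values of $s$, since $\Lambda_j\le C\tau(w_j)\le Cn$. This proves (3.14).

For $y\in I_j^\circ$ we have $|G_\omega(y)-G_{\omega'}(y)|\ge\eta_jw_j/4$, and therefore

$$|\varphi(G_\omega(y))-\varphi(G_{\omega'}(y))|\ge cw_j^{-\gamma-1}\sigma_n(w_j).$$

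Any value of the estimator is at least half this distance from one of the two targets. Together with (3.14), this gives

$$\sum_{\tilde\omega\in\{\omega,\omega'\}}\mathbb E_{\tilde\omega}\Big(|\Psi_n-\varphi(G_{\tilde\omega}(\mathcal Y_n))|^p\,\mathbf 1_{\mathcal Y_n\in I_j^\circ}\Big)\ge cw_j^{1-p(\gamma+1)}\sigma_n(w_j)^p.$$

Average over $\omega$ and sum over $j\le J$. The sets $I_j^\circ$ are disjoint, so (3.2) shows that the average $p$-th power risk is at least $cR_{n,p}^p$.

**Proof of (ii).** Let $\lambda_j\ge0$ satisfy $\sum_{j\le J}\lambda_j^2=1$, and put $\lambda_j\eta_j=0$ for $j>J$. For $\omega\in\{0,1\}$ and $w\in I_j$, define

$$\Phi_\omega(w,\xi,l)=\begin{cases}(w,\ \tfrac32w_j-w)&\text{if }\xi\le\frac12+\omega\lambda_j\eta_j,\\ (w,w)&\text{otherwise.}\end{cases}$$

The map $w\mapsto\frac32w_j-w$ is the reflection of $I_j$ about its midpoint. Both marginals are thus uniform, and $U=\mathcal Y$. By scaling,

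$$\mathbb E_\omega(\varphi(U))=c_\gamma\sum_{j\ge0}\big(\tfrac12+\omega\lambda_j\eta_j\big)w_j^{1-\gamma},\qquad c_\gamma=\int_{1/2}^1\big|s^{-\gamma}-(\tfrac32-s)^{-\gamma}\big|\,ds>0.$$

The two laws of a fresh value have $\chi^2$ divergence $4\sum_j\lambda_j^2\eta_j^2\nu(I_j)\le C\eta^2/n$. For small $\eta$, the two laws of the observations are therefore within $\frac12$ in total variation. For any estimator, the sum of the two $L_1$ risks is then at least half the distance between the two targets. That distance is $c_\gamma\eta\sum_{j\le J}\lambda_jw_j^{-\gamma}\sigma_n(w_j)$.

Optimizing over $(\lambda_j)$ gives the lower bound

$$c\Big(\sum_{j=0}^J\big(w_j^{-\gamma}\sigma_n(w_j)\big)^2\Big)^{1/2}.$$

If $\gamma\ne\gamma_1$, the largest of the numbers $w_j^{-\gamma}\sigma_n(w_j)$ is comparable to $R_{n,1}$. If $\gamma=\gamma_1$, the Cauchy–Schwarz inequality and (3.2) give the lower bound $cR_{n,1}/\sqrt{J+1}$. $\square$

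### 3.7 Proof of Theorem 2.8

The proofs of (3.2), (3.3), (3.5), (3.9) and Lemma 3.3 remain valid for $\gamma\in[-1,0]$. Take $r>2p+2$, and write $\delta=\delta_n$ and $\varepsilon=\varepsilon_n$.

We first extend Proposition 3.4. We now use the bound $\mathsf d_\delta(\widehat H_n,H_n)\le\delta^{-\gamma-1}e_n$ and split according to the value of $H_n\vee e_n$.

- The event $\{H_n\vee e_n\le w_J/2\}$ contributes at most $C\delta^{1-p\gamma}$.
- By Lemma 3.3, the events $\{H_n\vee e_n\in I_j,\ e_n>w_j/4\}$ contribute at most
$$C\sum_{j\le J}(w_j\delta^{-\gamma-1})^p\,w_j(\delta/w_j)^{r/2}\le C\delta^{1-p\gamma}.$$
- On the remaining events, $H_n\in I_j$ and $e_n\le w_j/4$. They contribute at most $CR_{n,p}^p$, by (3.9) with $s=p$, as before.

Thus (3.10) holds.

Next, $|\int_x^{T_\varepsilon(x)}s^{-\gamma-1}ds|$ is at most $\int_{x/2}^{2\varepsilon}s^{-\gamma-1}ds$ for $x\le\varepsilon$, and at most $C\varepsilon x^{-\gamma-1}$ for $x>\varepsilon$. We integrate the $p$-th powers, using scaling on $(0,\varepsilon]$. Since $\varepsilon\asymp\delta\le\sigma_n(w_j)$,

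$$|\varphi_\varepsilon(U)-\varphi(U)|_p^p\le C\delta^{1-p\gamma}+C\sum_{j\le J}w_j^{1-p(\gamma+1)}\delta^p\le CR_{n,p}^p.$$

Finally, $|\varphi_\varepsilon|\le C/\varepsilon\le Cn$ by (3.3), so $|\varphi_\varepsilon(W_n)-\varphi_\varepsilon(U_n)|_p$ is exponentially small. This proves the first claim. By (3.5), $\varphi(U)$ has moments of all orders, and the second claim follows from (3.11). $\square$

## 4 Conclusion

Under (B-i)–(B-iii), the strong error of transform MCMC is governed by $\delta_n$, the smallest tail probability that a run of length $n$ can resolve. Mollifying at that scale attains the minimax rate in each of the three classes of samplers. The change to the algorithm of [BGT23] concerns only the sequence $(\varepsilon_k)$.

For averages, a gap of $\sqrt{\log n}$ remains at the critical exponent $\gamma=\gamma_1$. We do not claim that the weak rate of Corollary 2.4 is optimal, and we have not treated the conditional scheme of [BGT23, Algorithm 3].

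## A Appendix

### A.1 Moment inequalities and coupling

Let $(X_l)_{l\ge1}$ be bounded centered real random variables, not necessarily stationary, and let $r>2$. Write $M_N=\max_{k\le N}|X_1+\dots+X_k|$. Let $\alpha(m)$ and $\varrho(m)$ be the strong mixing and maximal correlation coefficients of the sequence at lag $m$.

**Theorem A.1** ([Rio17, Theorem 6.3]). *Let $Q$ dominate the upper-tail quantile functions of all the $|X_l|$, and let $\alpha^{-1}(u)=1+\#\{m\ge1:2\alpha(m)>u\}$. Then*

$$\mathbb E(M_N^r)\le C_r\Big(\sum_{k,l\le N}|\mathrm{Cov}(X_k,X_l)|\Big)^{r/2}+C_rN\int_0^1\alpha^{-1}(u)^{r-1}Q(u)^r\,du.$$

**Theorem A.2** ([Sha95, Theorem 1.1]). *If $\varrho(m)\le K\rho^m$ with $\rho<1$, then, with $C$ depending only on $r$, $K$ and $\rho$,*

$$\mathbb E(M_N^r)\le C\Big(N^{r/2}\max_{l\le N}|X_l|_2^r+N\max_{l\le N}|X_l|_r^r\Big).$$

**Theorem A.3** (Maximal coupling; [Gol79], [Tho00, Chapters 4 and 6]). *On a standard Borel space, the chains with kernel $\mathcal P$ started from $\mu$ and from $\pi$ can be coupled so that they agree from a random time $T$ onwards, where $\mathbb P[T>m]=\|\mu\mathcal P^m-\pi\|$ for all $m\ge0$.*

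### A.2 Proof of Lemma 3.1

Suppose first that the chain is stationary. Put $X_l=f_l(\mathcal Z_l)-\pi(f_l)$ and $N=2n$. Then $|X_l|\le\mathbf 1_A(\mathcal Z_l)+w$.

In class (S), the Markov property gives $\varrho(m)\le K\rho^m$. Theorem A.2 yields

$$\mathbb E(M_N^r)\le C\big((nw)^{r/2}+nw\big)\le C(nw)^{r/2},$$

because $nw\ge1$.

In classes (G) and (P), the Markov property gives $\alpha(m)\le b(m)$ and, for $m\ge1$,

$$|\mathrm{Cov}(X_l,X_{l+m})|=\big|\pi\big(f_l\,(\mathcal P^mf_{l+m}-\pi(f_{l+m}))\big)\big|\le2\,(w\wedge b(m)).$$

Also $\mathrm{Var}(X_l)\le w$. Both $\alpha^{-1}(u)$ and $\#\{m\ge1:b(m)>u\}$ are at most $C\tau(u)$.

We have $\tau(ws)\le\tau(w)\tau(s)$, and $\tau^{r-1}$ is integrable on $(0,1)$ by the choice of $r$. Hence

$$\sum_{m\ge1}w\wedge b(m)\le C\int_0^w\tau(u)\,du\le Cw\tau(w),\qquad \int_0^w\tau(u)^{r-1}du\le Cw\tau(w)^{r-1}.$$

Apply Theorem A.1 with $Q(u)=\mathbf 1_{u<w}+w$. It gives

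$$\mathbb E(M_N^r)\le C(nw\tau(w))^{r/2}+Cnw\tau(w)^{r-1}\le C(nw\tau(w))^{r/2},$$

where the last step uses $\tau(w)\le nw$. This proves the lemma for the stationary chain.

For the chain started from $\mu$, use Theorem A.3. The two maxima differ by at most $2(T\wedge2n)$. In classes (S) and (G), $|T|_r\le C\le Cn\delta_n$. In class (P),

$$\mathbb E\big((T\wedge2n)^{a+1}\big)\le C\sum_{m<2n}(m+1)^ab(m)\le Cn,$$

so $|T\wedge2n|_r\le Cn^{1/(a+1)}=Cn\delta_n$. In all cases this is at most $Cn\sigma_n(w)$, by (3.1). $\square$

### A.3 Ergodicity of the chain of Section 3.6

Put $u_m=\mathbb P[\mathcal Z_m\in\mathcal R]$ and $s_i=\nu(\Lambda>i)$. Then $s_0=1$ and

$$\bar s:=\sum_{i\ge1}s_i=\int\Lambda\,d\nu-1=c_0-1<1.$$

Decomposing according to the last visit to $\mathcal R$ gives

$$\sum_{i=0}^mu_{m-i}s_i=1. \tag{A.1}$$

In particular $u_m\ge1-\bar s$, which is (3.12).

*Class (S).* The states $\mathcal Z_1,\mathcal Z_2,\dots$ are i.i.d. with law $\pi$, so (S) holds.

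*Class (G).* The set $\mathcal R$ is an atom that is reached from every state, and the chain returns to it in one step with positive probability. The chain is therefore irreducible and aperiodic.

Take $\mathcal L(w,\xi,l)=4^{l-1}$. Outside $\mathcal R$, $\mathcal P\mathcal L=\mathcal L/4$. We have $\mathrm{Leb}\{\Lambda=i+1\}=\frac{15}{16}16^{-i}$ and $c_0\le\frac{16}{15}$, so on $\mathcal R$,

$$\mathcal P\mathcal L\le\sum_{i\ge0}4^i16^{-i}=\tfrac43.$$

The drift condition thus holds with $\rho_0=\frac14$ and $b_0=\frac43$. Moreover $b_0/(1-\rho_0)<2$, and $\{\mathcal L\le2\}=\mathcal R$ is 1-small. This is (A-i), and (G) follows by Remark 2.1.

*Class (P).* For $i\ge1$, $\mathrm{Leb}\{\Lambda>i\}\le i^{-a}$, and so $s_i\le2i^{-a-1}$. By (A.1),

$$(1-z)\sum_{m\ge0}u_mz^m=\Big(1+\sum_{i\ge1}s_iz^i\Big)^{-1}=\sum_{k\ge0}\Big(-\sum_{i\ge1}s_iz^i\Big)^k,\qquad |z|<1.$$

When $k$ positive integers sum to $m$, one of them is at least $m/k$. Comparing coefficients therefore gives

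$$|u_m-u_{m-1}|\le\sum_{k\ge1}k\,\bar s^{\,k-1}\sup_{i\ge m/k}s_i\le Cm^{-a-1}.$$

The sequence $(u_m)$ converges, with limit $1/c_0$ by (A.1). Consequently $|u_m-1/c_0|\le C(m+1)^{-a}$.

For $i\ge1$, let $\nu_i$ be the sub-probability law of the state $i$ steps after a visit to $\mathcal R$, on the event that there is no visit in between. Its mass is $s_{i-1}$. We have

$$\mu\mathcal P^m=\sum_{i=1}^mu_{m-i}\nu_i\quad(m\ge1),\qquad \pi=\frac1{c_0}\sum_{i\ge1}\nu_i.$$

Splitting the sum at $i=m/2$, we obtain

$$\|\mu\mathcal P^m-\pi\|\le\sum_{i=1}^m|u_{m-i}-1/c_0|\,s_{i-1}+\sum_{i>m}s_{i-1}\le Cm^{-a}.$$

From $(w,\xi,l)$ the chain reaches $\mathcal R$ in $l-1$ steps, and $\pi(l>m/2)\le Cm^{-a}$. Hence also $\int\|\mathcal P^m(z,\cdot)-\pi\|\,\pi(dz)\le Cm^{-a}$. This proves (P). $\square$
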